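\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\dd{\,\mathrm{d}}
\def\sd{\mathsf{d}}
\def\sn{\mathsf{n}}

\begin{document}

\title{Minimal Order of Time-Invariant Observer-Predictor Controllers for Reaction-Diffusion PDEs with Delayed Boundary Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many states an observer-predictor controller needs for an unstable 1-D reaction-diffusion PDE that is actuated at one end and measured at the other with a delay $h$. The controllers are linear and time-invariant, and their internal delays and prediction horizon equal $h$. Let $\mu$ be the sum of the largest open-loop eigenvalue and the prescribed decay rate. We prove that the least order is asymptotic to $\mu h/\log(\mu h^2)$ as $\mu h^2\to\infty$. This covers both long delays and fast decay rates. The asymptotic value is attained by an explicit modal observer with reweighted input coefficients. In contrast, the controller of Lhachemi and Prieur, which is based on modal truncation, needs at least a constant times $e^{\mu h/5}$ modes, whichever gains are used to give the truncated model the prescribed decay rate.
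\end{abstract}

\noindent\textbf{Keywords:} Reaction-diffusion PDEs, delayed measurement, predictor feedback, controller order, lower bounds.

\section{Introduction}

Predictor feedback compensates any constant delay in a finite-dimensional linear plant with a number of states that does not depend on the delay \citep{artstein}. For parabolic Partial Differential Equations (PDEs), a predictor can be combined with the finite-dimensional observers of \citet{curtain}, \citet{balas} and \citet{kf20}. This was done for input delays by \citet{kf21} and \citet{lp-input}, and for a delayed boundary measurement by \citet{lp}. In each case every delay can be compensated once the observer has enough modes. The number of modes used in practice grows quickly: in the example of \citet{kf21}, the stability conditions require it to rise from about 7 to about 88 as the delay goes from $0.5$ to $2.8$.

In this paper, we determine how far the order in \citep{lp} can be reduced. We keep the plant of that paper, assumed to have largest eigenvalue $\mu_1>0$. We consider linear time-invariant controllers made of an ODE, point delays equal to the measurement delay $h$, and an Artstein integral of horizon $h$, with arbitrary matrices. The order counts the components of the ODE and of the integral. Let $\nu_*(h,\delta)$ be the least order that achieves the decay rate $\delta>0$, and let $\mu=\mu_1+\delta$. We prove that
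\begin{equation}\label{eq:main}
\frac{\mu h}{\log(\mu h^2)}\;\le\;\nu_*(h,\delta)\;\le\;\frac{\mu h}{\log(\mu h^2)-4\log\log(\mu h^2)}
\end{equation}
as soon as $\mu h^2$ exceeds a constant that depends only on the plant. The order must therefore tend to infinity with the delay, but it can do so sublinearly. The upper bound is obtained by changing only the coefficients of the controller of \citet{lp}, and it comes with a stability estimate in $H^1$ norm. We also prove that the original controller needs at least $ce^{\mu h/5}$ modes for all gains admitted in that paper. This exponential cost belongs to the controller itself, so no refinement of its stability analysis can remove it.

Several methods are available for lowering the order of controllers for parabolic PDEs. They include small-gain arguments \citep{gm}, sharper estimates of the neglected modes \citep{sf}, Galerkin approximation followed by balanced truncation \citep{pp,np}, and Pad\'e models \citep{blv}. These works provide sufficient conditions and do not determine the order that a delay requires. Our design shares with them the ideas of moment matching and of a small-gain test. Its additional feature is that the observer poles are placed at the interpolation point, where they cancel the zeros of the model error. On the side of limitations, lower bounds on the order are known for rational all-pole plants \citep{wlh}. The bounds of \citet{mm} concern the range of delays that one controller can tolerate, whereas here the delay is known exactly. The use of function theory to obstruct stabilization is classical \citep{blondel}. Our lower bounds rest on a Schwarz-type estimate for the logarithmic derivative of the characteristic function, which we derive from a theorem of \citet{levin}. They require neither a small-gain condition nor a bound on the gains.

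Section~\ref{sec:setting} describes the plant and the class of controllers. The lower bound in \eqref{eq:main} is the subject of Section~\ref{sec:lower} and the matching design that of Section~\ref{sec:upper}. Section~\ref{sec:modal} treats modal truncation, and Section~\ref{sec:example} computes its exact exponent on an example. Section~\ref{sec:ext} gives two extensions and Section~\ref{sec:conclusion} concludes. Three technical lemmas are proved in the Appendix.

\section{Definitions and problem setting}\label{sec:setting}

\subsection{Definitions and properties}

\subsubsection{Notation}

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,1)$ and $\C_+=\{\re s>0\}$. Zeros are counted with multiplicity. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the coefficients, the boundary conditions and the measured trace of the PDE. In particular they do not depend on the delay, the decay rate or the controller.

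\subsubsection{Properties of Sturm-Liouville operators}

Fix $\theta_1,\theta_2\in[0,\pi/2]$, a positive $p\in\mathcal C^2([0,1])$ and $\tilde q\in\mathcal C^0([0,1])$. Write $\tilde q=q-q_c$ with $q>0$ and $q_c\in\R$, and set
\[
\mathcal B_1f=\cos\theta_1f(0)-\sin\theta_1f'(0),\qquad
\mathcal B_2f=\cos\theta_2f(1)+\sin\theta_2f'(1).
\]
The operator $\mathcal Af=-(pf')'+qf$, with $D(\mathcal A)=\{f\in H^2:\mathcal B_1f=\mathcal B_2f=0\}$, has eigenvalues $0<\lambda_1<\lambda_2<\cdots$ and orthonormal eigenfunctions $\phi_n$. We put $\mu_n=q_c-\lambda_n$.

The measured trace is either $\mathcal Tf=f(0)$, in which case $\theta_1>0$, or $\mathcal Tf=f'(0)$, in which case $\theta_1<\pi/2$. Then $\gamma_n=\mathcal T\phi_n$ is nonzero, $\gamma_n=O(\sqrt{\lambda_n})$ and $\phi_n(0)=O(1)$. For $f\in D(\mathcal A)$ we have $\mathcal Tf=\sum\gamma_n\langle f,\phi_n\rangle$, and $\sum\lambda_n|\langle f,\phi_n\rangle|^2$ is equivalent to $\|f\|_{H^1}^2$ \citep[Sec.~2]{lp}.

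For $s\in\C$, let $\Phi_s$ solve $(p\Phi')'-\tilde q\Phi=s\Phi$ with $\mathcal B_1\Phi=0$ and $\mathcal T\Phi=1$. The function $\Delta(s)=\mathcal B_2\Phi_s$ is entire, and its zeros are the $\mu_n$, all simple. Let $\kappa\in\{0,1,2\}$ be the number of indices $i$ with $\theta_i=0$, and let $\ell=\int_0^1p^{-1/2}$. The Liouville transformation and the classical asymptotics of solutions \citep[Sec.~1.1]{fy} give
\begin{equation}\label{eq:asym}
\Delta(-k^2)=\Delta_*k^{1-\kappa}\left(\cos(\ell k-\vartheta)+O\big(e^{\ell|\im k|}/|k|\big)\right),\qquad |k|\to\infty,
\end{equation}
where $\Delta_*\in\R\setminus\{0\}$ and $\vartheta\in\{0,\pi/2\}$. Hence $\Delta$ has order $1/2$, $|\Delta(s)|\le Ce^{C\sqrt{|s|}}$, and
\begin{equation}\label{eq:sector}
\log|\Delta(s)|=(\ell+o(1))\re\sqrt s\qquad\text{as }|s|\to\infty,\ |\arg s|\le3\pi/4 .
\end{equation}
The large zeros of \eqref{eq:asym} lie within $o(1)$ of those of the cosine, one near each. Consequently
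\begin{equation}\label{eq:gap}
cn^2\le\lambda_n\le Cn^2,\qquad \lambda_n-\lambda_j\ge c(n^2-j^2)\quad(n>j).
\end{equation}

\subsection{Problem setting and spectral reduction}

\subsubsection{Problem setting}

The plant is that of \citet{lp}:
\begin{equation}\label{eq:plant}
z_t=(pz_x)_x-\tilde qz,\qquad \mathcal B_1z(t,\cdot)=0,\qquad \mathcal B_2z(t,\cdot)=u(t),\qquad y(t)=\mathcal Tz(t-h,\cdot),
\end{equation}
where $h>0$ and the restriction of $y$ to $[0,h]$ is part of the initial data. \emph{We assume throughout that $\mu_1>0$.} Given $\delta>0$, we set $\mu=\mu_1+\delta$ and denote by $N_\delta$ the number of indices with $\mu_n\ge-\delta$. From \eqref{eq:gap} and $\mu\ge\mu_1$ we obtain
\begin{equation}\label{eq:count}
c\sqrt\mu\le N_\delta\le C\sqrt\mu,\qquad
\sum_{\mu_n\le-\delta}\frac1{\sigma+|\mu_n+\delta|}\le\frac1\sigma+\frac C{\sqrt\sigma}\quad(\sigma>0).
\end{equation}

With $\eta=\mathrm{col}(X,\varphi,y)$, we consider the controllers
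\begin{subequations}\label{eq:class}
\begin{align}
\dot X(t)&=M_1\eta(t)+M_2\eta(t-h),\label{eq:class-a}\\
\varphi(t)&=\int_{t-h}^te^{F(t-\tau)}M_3\eta(\tau)\dd\tau,\label{eq:class-b}\\
u(t)&=M_4\eta(t)+M_5\eta(t-h),\label{eq:class-c}
\end{align}
\end{subequations}
where $F,M_1,\dots,M_5$ are arbitrary constant real matrices. The \emph{order} is $\nu=\dim X+\dim\varphi$.

We say that a controller \emph{achieves the rate $\delta$} if the closed loop has no nonzero complex solution proportional to $e^{st}$ with $\re s>-\delta$. This is necessary for all solutions to be $O(e^{-\delta t})$, whatever the norm. We denote by $\nu_*(h,\delta)$ the least order of a controller \eqref{eq:class} that achieves the rate $\delta$. The lower bounds use only this weak requirement, while the design satisfies an $H^1$ estimate.

\subsubsection{Spectral reduction}

We recall the reduction used by \citet{lp}. Let $b(x)=-x^2/(\cos\theta_2+2\sin\theta_2)$ and $a=-(pb')'+\tilde qb$. Then $w=z+bu$ takes values in $D(\mathcal A)$ and $\mathcal Tw=\mathcal Tz$. With a subscript $n$ for the coefficient along $\phi_n$,
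\begin{equation}\label{eq:modes}
\dot z_n=\mu_nz_n+\beta_nu,\qquad \dot w_n=\mu_nw_n+a_nu+b_n\dot u,
\end{equation}
where $\beta_n=a_n+\mu_nb_n=p(1)\{\sin\theta_2\phi_n(1)-\cos\theta_2\phi_n'(1)\}$. The solutions of the PDE proportional to $e^{st}$ are the multiples of $z=e^{st}\Phi_s$, $u=e^{st}\Delta(s)$. The transfer function from $u$ to $\mathcal Tz$ is therefore
\begin{equation}\label{eq:G}
G(s)=\frac1{\Delta(s)}=\sum_{n\ge1}\gamma_n\Big(\frac{\beta_n}{s-\mu_n}+b_n\Big)=\sum_{n\ge1}\gamma_n\frac{a_n+sb_n}{s-\mu_n}.
\end{equation}
Its residue at $\mu_n$ is $\gamma_n\beta_n\ne0$.

\section{Case of a general observer-predictor controller}\label{sec:lower}

This section gives a lower bound on the order of every controller \eqref{eq:class} that achieves the rate $\delta$.

\subsection{Characteristic function}

We look for closed-loop solutions $(X,\varphi,z)=e^{(s-\delta)t}(X_0,\varphi_0,v_0\Phi_{s-\delta})$. Put $\xi=e^{-sh}$ and $\tilde\Delta(s)=\Delta(s-\delta)$, so that $\tilde\Delta(\mu)=0$. The amplitudes of $u$ and $y$ are $v_0\tilde\Delta(s)$ and $v_0e^{\delta h}\xi$. The integral in \eqref{eq:class-b} acts through the entire matrix function
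\[
\int_0^he^{(F+(\delta-s)I)\tau}\dd\tau=((s-\delta)I-F)^{-1}\big(I-\xi e^{(F+\delta I)h}\big).
\]
Thus \eqref{eq:class} becomes a square linear system in $(X_0,\varphi_0,v_0)\in\C^{\nu+1}$. Its last column is $\tilde\Delta(s)$ times the last basis vector, plus $\xi$ times an entire vector. Its determinant therefore has the form
\begin{equation}\label{eq:chi}
\chi(s)=\tilde\Delta(s)\mathcal D(s)+e^{-sh}\mathcal N(s)
\end{equation}
with $\mathcal D$ and $\mathcal N$ entire. If the controller achieves the rate $\delta$, then $\chi$ has no zero in $\C_+$.

Multiply the rows coming from \eqref{eq:class-b} by $(s-\delta)I-F$, and let $\varpi(s)=\det((s-\delta)I-F)$. Apart from the term $\tilde\Delta$, all entries become polynomials in $(s,\xi)$. The variable $s$ occurs only in the first $\nu$ diagonal entries, with coefficient one. The degree in $\xi$ is at most one in the first $\nu$ columns and at most two in the last. Hence $\varpi(s)\mathcal N(s)=\sn(s,e^{-sh})$ and
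\begin{equation}\label{eq:P}
P(s):=\varpi(s)\chi(s)=\tilde\Delta(s)\,\sd(s,e^{-sh})+e^{-sh}\,\sn(s,e^{-sh}),
\end{equation}
where $\sd$ and $\sn$ are polynomials of degree at most $\nu$ in $s$ and at most $\nu+1$ in $\xi$. Moreover $\sd_0(s)=\sd(s,0)$ is monic of degree $\nu$.

\subsection{Main lower bound}

\begin{theorem}\label{thm:lower}
Assume $\mu_1>0$. There is a constant $C$ with the following property. Let $h,\delta>0$, and let a controller \eqref{eq:class} of order $\nu$ achieve the rate $\delta$ for the plant \eqref{eq:plant}. Then every integer $m\ge\max\{\nu,\sqrt\mu\}$ satisfies
\begin{equation}\label{eq:lower}
\mu h\le m\log\frac{m^2}\mu+Cm .
\end{equation}
\end{theorem}

The proof compares two scales. Near the unstable pole, $\sn$ must exceed $\sd_0$ by a factor of about $e^{\mu h}$. At frequencies of order $m^2$, polynomials of degree $m$ cannot follow the growth of $\Delta$, and this forces $\sn$ to be at most $e^{Cm}$ times $\sd_0$. Between the two scales, $\sd_0$ grows by at most $(Cm^2/\mu)^m$.

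\begin{proof}
We apply Lemma~\ref{lem:circle} to $P$ and $\Omega=\tilde\Delta\,\sd_0$. By \eqref{eq:P} and \eqref{eq:sector}, $P/\Omega=1+O(e^{-h\re s})$ as $\re s\to\infty$, and we can take $\Theta=(\nu+2)h/2$. The zeros of $P$ in $\C_+$ are zeros of $\varpi$, so $J\le2\nu+N_\delta\le Cm$. By \eqref{eq:count}, for $1/h\le\sigma=\re s\le\mu$,
\[
|\psi(s)|\le\frac{\nu+1}\sigma+\frac C{\sqrt\sigma}\le\frac{\nu+1+C\sqrt\mu}{\sigma}\le Cmh .
\]
The lemma provides $C_1\ge1$, depending only on the plant, with the following property. Let $\sigma_1=C_1m/h$. Every $s_0$ with $\sigma_1\le\re s_0\le\mu$ is the center of a circle, of radius between $\re s_0/4$ and $\re s_0/2$, on which
\begin{equation}\label{eq:compare}
|\Omega|/2\le|P|\le2|\Omega| .
\end{equation}
We may assume $\sigma_1\le\mu/2$, since otherwise $\mu h\le2C_1m$ and \eqref{eq:lower} holds.

\emph{Step 1: high frequencies.} Let $R=C_2m^2$, where $C_2\ge64\pi$ is fixed below. In this proof $\|\cdot\|$ denotes the maximum modulus on $|s|\le2R$. Consider the segments
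\[
I_1=\sigma_1+i[R/16,R/8],\qquad I_2=\sigma_1+i[R/2,R].
\]
Since $|\sigma_1-\delta|\le\mu\le R/C_2$ and $R\ge C_2$, formula \eqref{eq:sector} shows that $\max_{I_1}|\tilde\Delta|\le e^{-\ell\sqrt R/5}\min_{I_2}|\tilde\Delta|$ when $C_2$ is large. With $C_3=512e$, we can therefore fix $C_2$, depending only on the plant, so that
\begin{equation}\label{eq:ratio}
\max_{I_1}|\tilde\Delta|\le\tfrac12C_3^{-2m}\min_{I_2}|\tilde\Delta| .
\end{equation}
By \eqref{eq:compare} and the maximum principle,
\begin{equation}\label{eq:U}
|P|\le U:=2\|\tilde\Delta\|\,\|\sd_0\|\le e^{Cm}\|\sd_0\|\qquad\text{on }I_1\cup I_2 .
\end{equation}

Fix $\xi$ with $|\xi|=e^{-C_1m}$. The solutions of $e^{-sh}=\xi$ form a grid on the line $\re s=\sigma_1$. Its step satisfies $2\pi/h\le\pi m\le R/(64m)$, because $\sigma_1\le\mu/2\le m^2/2$. Each of $I_1,I_2$ thus contains $m+1$ equally spaced grid points whose spacing lies between $R/(64m)$ and $R/(32m)$. On $|s|\le2R$, the moduli of the Lagrange basis polynomials of such a set have sum at most $(256m)^m2^m/m!\le C_3^m$.

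At these points \eqref{eq:U} reads $|\tilde\Delta(s)\sd(s,\xi)+\xi\sn(s,\xi)|\le U$. Interpolating $\sd(\cdot,\xi)$ on $I_2$ and $\sn(\cdot,\xi)$ on $I_1$, we obtain
\[
\|\sd(\cdot,\xi)\|\le C_3^m\,\frac{U+\|\xi\sn(\cdot,\xi)\|}{\min_{I_2}|\tilde\Delta|},\qquad
\|\xi\sn(\cdot,\xi)\|\le C_3^m\Big(U+\|\sd(\cdot,\xi)\|\max_{I_1}|\tilde\Delta|\Big).
\]
With \eqref{eq:ratio}, this gives $\|\xi\sn(\cdot,\xi)\|\le(2C_3^m+1)U$. The maximum principle in the variable $\xi$ now yields
\begin{equation}\label{eq:nbound}
|\sn(s,\xi)|\le e^{Cm}\|\sd_0\|\qquad\text{for }|s|\le2R,\ |\xi|\le e^{-C_1m}.
\end{equation}

\emph{Step 2: the unstable pole.} Take a circle $|s-\mu|=\rho$, with $\mu/4\le\rho\le\mu/2$, on which \eqref{eq:compare} holds. Denote by $\mathcal M(f)$ the mean of $\log|f|$ over this circle. Since $\chi$ has no zero in $\C_+$,
\[
\log|\chi(\mu)|=\mathcal M(P)-\mathcal M(\varpi)\ge\mathcal M(\tilde\Delta)+\mathcal M(\sd_0)-\log2-\mathcal M(\varpi).
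\]
On the circle $\re s\ge\sigma_1$, so \eqref{eq:nbound} applies with $\xi=e^{-sh}$. By subharmonicity,
\[
\log|\mathcal N(\mu)|\le\mathcal M(\mathcal N)\le Cm+\log\|\sd_0\|-\mathcal M(\varpi).
\]
Now $\mathcal N(\mu)=e^{\mu h}\chi(\mu)$ by \eqref{eq:chi}. Also $\mathcal M(\tilde\Delta)\ge\log(\rho|\Delta'(\mu_1)|)\ge-C$, by subharmonicity of $\log|\tilde\Delta(s)/(s-\mu)|$. Subtracting the two displays, we get
\[
\mu h\le Cm+\log\|\sd_0\|-\mathcal M(\sd_0).
\]
If $r$ is a root of $\sd_0$, then $\mathcal M(s-r)=\log\max\{\rho,|\mu-r|\}$, while for $|s|\le2R$
\[
|s-r|\le3R+|\mu-r|\le(13R/\mu)\max\{\rho,|\mu-r|\}.
\]
Hence $\log\|\sd_0\|-\mathcal M(\sd_0)\le m\log(13C_2m^2/\mu)$, and \eqref{eq:lower} follows.
\end{proof}

\section{Case of a reweighted modal observer}\label{sec:upper}

This section constructs a controller whose order matches Theorem~\ref{thm:lower}.

\subsection{Control strategy}

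Let $N>N_0\ge N_\delta$, $A=\mathrm{diag}(\mu_1,\dots,\mu_N)$ and $\mathfrak C=[\gamma_1\ \cdots\ \gamma_N]$. The design parameters are two columns $\mathfrak B=(\hat\beta_n)_{n\le N}$ and $L=(l_n)_{n\le N}$, a row $K=(K_n)_{n\le N_0}$ and a scalar $D$. We write $A_0,\mathfrak B_0,L_0,\hat Z_0$ for the parts of $A,\mathfrak B,L,\hat Z$ with indices $n\le N_0$. The controller is
\begin{subequations}\label{eq:ctrl}
\begin{align}
\dot{\hat Z}(t)&=A\hat Z(t)+\mathfrak Bu(t-h)+L\varepsilon(t),\qquad \varepsilon(t)=y(t)-\mathfrak C\hat Z(t)-Du(t-h),\label{eq:obs}\\
Z_A(t)&=e^{A_0h}\hat Z_0(t)+\int_{t-h}^te^{A_0(t-\tau)}\mathfrak B_0u(\tau)\dd\tau,\qquad u(t)=KZ_A(t).\label{eq:pred}
\end{align}
\end{subequations}
This is the structure of \citet{lp} with free coefficients. It belongs to the class \eqref{eq:class} and has order $N+N_0$. As in that paper, compatible data with $z(0,\cdot)\in H^2$ and Lipschitz histories generate classical solutions by the method of steps.

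Let $\Pi_j(s)=\prod_{n\le j}(s-\mu_n)$ and $\alpha=\mu+\delta$. Let $H=\Pi_N/\Delta$, and let $T$ be the Taylor polynomial of $H$ of degree $N-1$ at $-\alpha$. We choose $N_0=N_\delta$, $D=0$ and
\begin{equation}\label{eq:design}
\hat\beta_n=\frac{T(\mu_n)}{\gamma_n\Pi_N'(\mu_n)},\qquad
l_n=\frac{(\mu_n+\alpha)^N}{\gamma_n\Pi_N'(\mu_n)},\qquad
K_n=-\frac{(\mu_n+\alpha)^{N_0}}{\hat\beta_n\Pi_{N_0}'(\mu_n)} .
\end{equation}

\begin{remark}
Since $\gamma_n\beta_n=1/\Delta'(\mu_n)$, we have $\hat\beta_n=\beta_nT(\mu_n)/H(\mu_n)$. The observer keeps the true eigenvalues and output coefficients, and reweights the input coefficients to account for the neglected modes. Unlike in \citep{lp}, the output injection acts on all $N$ modes.
\end{remark}

\subsection{Loop transfer function for stability analysis}

In this subsection the parameters of \eqref{eq:ctrl} are arbitrary. Let $\chi_L$ and $\chi_K$ be the characteristic polynomials of $A-L\mathfrak C$ and $A_0+\mathfrak B_0K$. They satisfy
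\begin{equation}\label{eq:place}
\frac{\chi_L(s)}{\Pi_N(s)}=1+\sum_{n\le N}\frac{\gamma_nl_n}{s-\mu_n},\qquad
\frac{\chi_K(s)}{\Pi_{N_0}(s)}=1-\sum_{n\le N_0}\frac{K_n\hat\beta_n}{s-\mu_n}.
\end{equation}
Differentiating \eqref{eq:pred} gives
\begin{equation}\label{eq:ZA}
\dot Z_A=(A_0+\mathfrak B_0K)Z_A+e^{A_0h}L_0\varepsilon ,
\end{equation}
so the transfer function from $\varepsilon$ to $u$ is
\begin{equation}\label{eq:M}
M(s)=\frac{\Pi_{N_0}(s)}{\chi_K(s)}\sum_{n\le N_0}\frac{K_nl_ne^{\mu_nh}}{s-\mu_n}.
\end{equation}
Let $G_N(s)=D+\mathfrak C(sI-A)^{-1}\mathfrak B$. The transfer function from $u$ to $\varepsilon$, through the plant and \eqref{eq:obs}, is
\[
W(s)=\frac{\Pi_N(s)}{\chi_L(s)}\big(G(s)-G_N(s)\big)e^{-sh}.
\]
We put $\Lambda=MW$. The next lemma is the small-gain theorem in the form needed here.

\begin{lemma}\label{lem:gain}
Assume that the roots of $\chi_K\chi_L$ lie in $\re s<-\delta$ and that $\sup_{\re s\ge-\delta}|\Lambda(s)|<1$. Then there is $M_0>0$, which may depend on $h$, $\delta$ and the controller, such that every classical solution of \eqref{eq:plant} and \eqref{eq:ctrl} satisfies
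\begin{equation}\label{eq:H1}
\|z(t,\cdot)\|_{H^1}+\|\hat Z(t)\|+|u(t)|\le M_0e^{-\delta t}\mathcal I,\qquad t\ge0,
\end{equation}
where $\mathcal I=\|z(0,\cdot)\|_{H^1}+\|\hat Z(0)\|+\sup_{[-h,0]}|u|+\sup_{[0,h]}|y|$. In particular the controller achieves the rate $\delta$.
\end{lemma}

\begin{proof}
Write $[f]_t^2=\int_0^te^{2\delta\tau}|f(\tau)|^2\dd\tau$. The symbol $\lesssim$ hides constants that are independent of $t$ and of the solution.

Consider first the plant and \eqref{eq:obs} driven by a given input $u$. For $n>N$, the ratio $(\mu_n+\delta)/\lambda_n$ is bounded above by a negative number. We multiply the equation for $w_n$ in \eqref{eq:modes} by $e^{2\delta t}\lambda_nw_n$, use Young's inequality and sum. This gives
\begin{equation}\label{eq:energy}
e^{2\delta t}\sum_{n>N}\lambda_nw_n(t)^2+\sum_{n>N}\lambda_n^2[w_n]_t^2\lesssim\mathcal I^2+[u]_t^2+[\dot u]_t^2 .
\end{equation}
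Since $\sum\gamma_n^2/\lambda_n^2<\infty$, the same bound holds for $[\zeta]_t^2$, where
\[
\zeta=\sum_{n>N}\gamma_nw_n+\Big(\sum_{n\le N}\gamma_nb_n-D\Big)u .
\]
On $[0,h]$ we have $\|\hat Z\|+|\varepsilon|\lesssim\mathcal I$. For $t\ge h$, the error $E(t)=(z_n(t-h))_{n\le N}-\hat Z(t)$ satisfies $\varepsilon=\mathfrak CE+\zeta(t-h)$ and
\[
\dot E=(A-L\mathfrak C)E+(\beta_n-\hat\beta_n)_{n\le N}\,u(t-h)-L\zeta(t-h).
\]
Therefore
\begin{equation}\label{eq:error}
[\varepsilon]_t+e^{\delta t}\|E(t)\|\lesssim\mathcal I+[u]_t+[\dot u]_t,\qquad t\ge h.
\end{equation}

Now let $u$ be the closed-loop input. Write $u=u_1+u_2$, where $u_1=u$ on $[-h,0]$ and $u_1(t)=u(0)e^{-2\delta t}$ for $t\ge0$. Accordingly $\varepsilon=\varepsilon_1+\varepsilon_2$, where $\varepsilon_1$ is the response to the initial data and $u_1$, and $\varepsilon_2$ is the zero-state response of $W$ to $u_2$. By \eqref{eq:error}, $[\varepsilon_1]_\infty\lesssim\mathcal I$. Equation \eqref{eq:ZA}, causality and Plancherel's theorem then give
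\[
[u]_t\le[u_2]_t\sup_{\re s\ge-\delta}|\Lambda(s)|+O(\mathcal I).
\]
Hence $[u]_\infty\lesssim\mathcal I$. Since $W$ is holomorphic and bounded on $\re s\ge-\delta$, we also have $[\varepsilon]_\infty\lesssim\mathcal I$. Then \eqref{eq:ZA} gives $[\dot u]_\infty+\sup_te^{\delta t}\|Z_A(t)\|\lesssim\mathcal I$.

The decay of $u$ and $\hat Z_0$ follows from \eqref{eq:pred}. That of the other components of $\hat Z$ follows from \eqref{eq:obs}, because $\mu_n<-\delta$ for $n>N_0$. Finally \eqref{eq:error} bounds $z_1,\dots,z_N$, and \eqref{eq:energy} bounds the remaining modes in $H^1$ norm.
\end{proof}

\subsection{Main stability result}

\begin{theorem}\label{thm:upper}
Assume $\mu_1>0$. There is a constant $C$ with the following property. Let $h,\delta>0$ and let $N\ge1$ be an integer with
\begin{equation}\label{eq:upper}
\mu h\le N\log\frac{N^2}\mu-CN .
\end{equation}
Then the controller \eqref{eq:ctrl}--\eqref{eq:design}, of order $N+N_\delta$, is well defined, and the closed loop satisfies \eqref{eq:H1}.
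\end{theorem}

\begin{proof}
Condition \eqref{eq:upper} implies $N^2/\mu\ge e^C$, so we may assume that $N^2/\mu$ is as large as needed. Then $N>N_\delta$. Moreover, by \eqref{eq:gap}, there is $c_1>0$ such that
\[
\rho_n:=-\mu_n-\alpha=\lambda_n-\lambda_1-2\mu\ge c_1n^2\qquad(n>N).
\]
Put $r=c_1N^2/2$. We may assume $r\ge4e^2\mu$. Hadamard's factorization of $\Delta$ gives
\[
H(s)=H_0\prod_{n>N}\Big(1+\frac{s+\alpha}{\rho_n}\Big)^{-1},\qquad H_0=H(-\alpha)\neq0 .
\]
We have $r/\rho_n\le1/2$ and $\sum_{n>N}2r/\rho_n\le N$. It follows that $|H(s)|\le|H_0|e^N$ when $\re(s+\alpha)\ge-r$, and that $|H(s)|\ge|H_0|e^{-N}$ when $s+\alpha\in[0,r]$. Cauchy's estimate for $H^{(N)}$ and Taylor's formula with integral remainder yield
\begin{equation}\label{eq:taylor}
|H(s)-T(s)|\le|H_0|\,(e/r)^N|s+\alpha|^N\qquad\text{for }\re s\ge-\alpha .
\end{equation}
For $n\le N_0$ we have $\mu\le\mu_n+\alpha\le2\mu$, and therefore
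\begin{equation}\label{eq:Tlow}
|T(\mu_n)|\ge|H_0|\big(e^{-N}-(2e\mu/r)^N\big)\ge|H_0|e^{-N}/2 .
\end{equation}
Thus $\hat\beta_n\ne0$ for $n\le N_0$, and \eqref{eq:design} is well defined.

Comparing residues, we find $G_N=T/\Pi_N$ and, by \eqref{eq:place}, $\chi_L=(s+\alpha)^N$ and $\chi_K=(s+\alpha)^{N_0}$. So $W=(H-T)(s+\alpha)^{-N}e^{-sh}$, and \eqref{eq:taylor} gives
\begin{equation}\label{eq:Wbound}
|W(s)|\le|H_0|\,(e/r)^Ne^{\delta h}\qquad\text{for }\re s\ge-\delta .
\end{equation}
Formula \eqref{eq:M} becomes
\[
M(s)=-\sum_{n\le N_0}\frac{e^{\mu_nh}(\mu_n+\alpha)^{N+N_0}}{T(\mu_n)\,(s+\alpha)^{N_0}}\prod_{k\le N_0,\,k\ne n}\frac{s-\mu_k}{\mu_n-\mu_k}.
\]
For $\re s\ge-\delta$ we have $|s+\alpha|\ge\mu$, hence $|s-\mu_k|\le3|s+\alpha|$ for $k\le N_0$. With $j=N_0-1$, \eqref{eq:gap} gives
\[
\prod_{k\le N_0,\,k\ne n}|\mu_n-\mu_k|\ge c^j\,(n-1)!\,(N_0-n)!\;j!\ge(c/2)^j(j!)^2 .
\]
Using \eqref{eq:Tlow} and the inequality $v^j/(j!)^2\le e^{2\sqrt v}$, we obtain
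\[
|M(s)|\le\frac{4N_0\,e^{\mu_1h}(2e\mu)^N}{|H_0|}\,\frac{(12\mu/c)^j}{(j!)^2}\le\frac{e^{\mu_1h+C\sqrt\mu}(2e\mu)^N}{|H_0|}.
\]
Together with \eqref{eq:Wbound} and $\sqrt\mu\le N$, this shows that $|\Lambda(s)|\le e^{\mu h}(C'\mu/N^2)^N$ on $\re s\ge-\delta$, where $C'$ depends only on the plant. The right-hand side is less than one if the constant in \eqref{eq:upper} exceeds $\log C'$. Lemma~\ref{lem:gain} then applies.
\end{proof}

Conditions \eqref{eq:lower} and \eqref{eq:upper} differ only in their linear terms. This determines the least order.

\begin{corollary}\label{cor:main}
Assume $\mu_1>0$. There is a constant $C$ such that the least order $\nu_*(h,\delta)$ in the class \eqref{eq:class} satisfies \eqref{eq:main} for all $h,\delta>0$ with $\mu h^2\ge C$.
\end{corollary}

\begin{proof}
Let $\tau=h\sqrt\mu$ be large. Apply Theorem~\ref{thm:lower} with $m=\max\{\nu_*,\lceil\sqrt\mu\rceil\}$. Then $v=m/\sqrt\mu$ satisfies $\tau\le v(2\log v+C)$, which forces $v\ge\tau/(2\log\tau)$. Since $\lceil\sqrt\mu\rceil/\sqrt\mu$ is bounded, $m=\nu_*$. This is the lower bound.

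Next let $v=\tau/(2\log\tau-3\log\log\tau)$. For large $\tau$ we have $v(2\log v-C)\ge\tau$, so $N=\lceil v\sqrt\mu\rceil$ satisfies \eqref{eq:upper}. By \eqref{eq:count},
\[
\nu_*\le N+N_\delta\le(v+C)\sqrt\mu\le\frac{\tau\sqrt\mu}{2\log\tau-4\log\log\tau},
\]
which implies the upper bound.
\end{proof}

\begin{remark}\label{rem:regimes}
For fixed $\delta$, Corollary~\ref{cor:main} gives $\nu_*\sim(\mu_1+\delta)h/(2\log h)$ as $h\to\infty$. For any fixed $h>0$, it gives $\nu_*\sim h\delta/\log\delta$ as $\delta\to\infty$. Equivalently, the supremum of the rates achieved in the class \eqref{eq:class} with at most $\nu$ states is asymptotic to $\nu\log\nu/h$. This last expression does not depend on the plant.
\end{remark}

\section{Case of modal truncation}\label{sec:modal}

This section shows that the original choice of coefficients has an exponential cost.

\subsection{Control strategy}

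The controller of \citet{lp} is \eqref{eq:ctrl} with
\begin{equation}\label{eq:modal}
\hat\beta_n=\beta_n,\qquad D=\sum_{n\le N}\gamma_nb_n,\qquad l_n=0\quad(n>N_0).
\end{equation}
In this case $\chi_L=\chi_L^0\,\Pi_N/\Pi_{N_0}$, where $\chi_L^0$ is the characteristic polynomial of $A_0-L_0[\gamma_1\ \cdots\ \gamma_{N_0}]$. We call the gains \emph{admissible} if the roots of $\chi_K\chi_L^0$ lie in $\re s<-\delta$, as required in that paper. The loop transfer function is
\begin{equation}\label{eq:loopmodal}
\Lambda(s)=Q(s)R_N(s)e^{-sh},\qquad Q=\frac{M\,\Pi_{N_0}}{\chi_L^0},\qquad R_N(s)=\sum_{n>N}\gamma_n\frac{a_n+sb_n}{s-\mu_n}.
\end{equation}
For admissible gains, $Q$ is strictly proper, has no pole in $\re s\ge-\delta$, and vanishes at $\mu_1,\dots,\mu_{N_0}$. By \eqref{eq:place} and \eqref{eq:M}, $M(\mu_1)=-l_1e^{\mu_1h}/\beta_1$ and $\gamma_1l_1=\chi_L^0(\mu_1)/\Pi_{N_0}'(\mu_1)$. Hence, whatever the admissible gains,
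\begin{equation}\label{eq:Qprime}
Q'(\mu_1)=-\frac{e^{\mu_1h}}{\gamma_1\beta_1}.
\end{equation}

\subsection{Main lower bound}

\begin{theorem}\label{thm:modal}
Assume $\mu_1>0$. There is $c>0$ with the following property. Let $h,\delta>0$ and $N>N_0\ge N_\delta$. If the controller \eqref{eq:ctrl}, \eqref{eq:modal} has admissible gains and achieves the rate $\delta$, then
\begin{equation}\label{eq:exp}
(\mu h+N_0)\,N^{4-\kappa}\ge c\,e^{\mu h}\qquad\text{and}\qquad N\ge c\,e^{\mu h/(5-\kappa)} .
\end{equation}
\end{theorem}

\begin{proof}
By decreasing $c$, we may assume that $\mu h$ is large. The second inequality then follows from the first, since $N_0<N$.

The function $f=1-\Lambda$ is holomorphic in $\re s>-\delta$. It has no zero there. Indeed, a zero $s$ would differ from all $\mu_n$, because $f(\mu_n)=1$ for $n\le N_0$. The input $u=e^{st}$ would then determine $z,\hat Z,\varepsilon,Z_A$ proportional to $e^{st}$, and $\Lambda(s)=1$ would mean that $u=KZ_A$. This contradicts the assumption on the rate.

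Set $\Omega=\Delta\chi_K\chi_L^0/\Pi_{N_0}$ and $P=\Omega f$. Both are entire and have no zero in $\re s>-\delta$, and $e^{sh}(P-\Omega)$ has order at most $1/2$. We apply Lemma~\ref{lem:schwarz} to $P(\cdot-\delta)$ and $\Omega(\cdot-\delta)$, with $J=0$, $\Theta=h/2$ and $s_*=\mu$. By \eqref{eq:count}, $|\psi(\mu)|\le CN_0/\mu$. Writing $\sigma=\re s+\delta$, we get
\[
|f'(s)/f(s)|\le C(\mu h+N_0)\,h\,(\sigma/\mu)^2e^{-h\sigma}\qquad\text{for }\sigma\ge\mu/2,\ |\im s|\le\mu/2 .
\]
Let $\log f$ be the branch that vanishes at $+\infty$. Integration along horizontal rays gives
\[
|\log f(s)|\le C_4(\mu h+N_0)e^{-h\sigma}\qquad\text{for }|s-\mu_1|\le\mu_1/2 .
\]

If $C_4(\mu h+N_0)e^{-\mu h/2}>1$, then $N>N_0\ge ce^{\mu h/2}$, and \eqref{eq:exp} holds because $4-\kappa\ge2$. Otherwise $|\log f|\le1$ on this disc, so $|\Lambda|\le2|\log f|$ there. By \eqref{eq:loopmodal},
\[
|Q(s)R_N(s)|\le2C_4(\mu h+N_0)e^{-\delta h}\qquad\text{for }|s-\mu_1|\le\mu_1/2 .
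\]
Lemma~\ref{lem:tail} provides a circle centered at $\mu_1$, of radius in $[\mu_1/4,\mu_1/2]$, on which $|R_N|\ge cN^{\kappa-4}$. Cauchy's estimate on this circle gives $|Q'(\mu_1)|\le C(\mu h+N_0)N^{4-\kappa}e^{-\delta h}$. We conclude with \eqref{eq:Qprime}.
\end{proof}

\begin{remark}
The matrix inequalities of \citet[Thms.~3.1 and~4.1]{lp} make a Lyapunov functional decay at rate $2\delta$ along every solution, including the exponential ones. They can therefore be feasible only if \eqref{eq:exp} holds. For a fixed delay, \eqref{eq:exp} limits the rate to $(5\log N+C)/h$, to be compared with $\nu\log\nu/h$ in Remark~\ref{rem:regimes}.
\end{remark}

\section{Example}\label{sec:example}

We show that the exponent in the first inequality of \eqref{eq:exp} is attained. Let $p$ and $\tilde q$ be constant, $\theta_1>0$ and $\theta_2=0$, so that $\kappa=1$. Fix $\delta$, $N_0$ and admissible gains, all independent of $h$. In this section the constants may depend on these choices.

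The numbers $\phi_n(0)$, $\phi_n'(0)$ and $\gamma_n$ are bounded, and $a$ is a polynomial. Two integrations by parts give $\mu_na_n=-a(1)\beta_n+O(1)$. Hence
\[
R_N(0)=-\sum_{n>N}\frac{\gamma_na_n}{\mu_n}=a(1)\sum_{n>N}\frac{\gamma_n\beta_n}{\mu_n^2}+O(N^{-3})=-a(1)R_N'(0)+O(N^{-3}).
\]
By Lemma~\ref{lem:tail}, $|R_N(s)|\le C(1+|s|)N^{-3}$ on $\re s\ge-\delta$ for large $N$. On the same half-plane $|Q(s)|\le Ce^{\mu_1h}/(1+|s|)$, so $|\Lambda|\le Ce^{\mu h}N^{-3}$. Let $N(h)$ be the least $N$ for which modal truncation achieves the rate $\delta$. Lemma~\ref{lem:gain} and Theorem~\ref{thm:modal} give
\[
c\,h^{-1/3}e^{\mu h/3}\le N(h)\le Ce^{\mu h/3},\qquad h\ge1 .
\]

This applies to the numerical example of \citet{lp}, where $p=1$, $\tilde q=-5$, $\theta_1=\pi/5$, $\theta_2=0$ and $\delta=0.5$. There $\mu_1=5-k^2$, where $k\approx2.142$ is the least positive root of $\tan k=-k\tan(\pi/5)$. Thus $\mu\approx0.91$. For long delays, modal truncation with fixed gains needs $e^{(\mu/3+o(1))h}$ modes, with $\mu/3\approx0.30$. The design \eqref{eq:design} needs $(\mu/2+o(1))h/\log h$ states, with $\mu/2\approx0.46$.

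\section{Extension to input delays and longer memories}\label{sec:ext}

Suppose that the plant has an input delay $h_i$ and an output delay $h_o$, and that the controller is built with $h=h_i+h_o$, as in \citep[Sec.~6]{lp}. Shifting $z$ in time by $h_i$ maps the exponential solutions of this loop bijectively onto those considered above. Hence Theorem~\ref{thm:lower}, Corollary~\ref{cor:main} and Theorem~\ref{thm:modal} hold with $h=h_i+h_o$.

One may also allow the terms $\eta(t-2h),\dots,\eta(t-kh)$ in \eqref{eq:class-a} and \eqref{eq:class-c}, without counting them in the order. The degree of \eqref{eq:P} in $\xi$ is then at most $k(\nu+1)+1$. This degree enters the proof of Theorem~\ref{thm:lower} only through $\Theta$, and Lemma~\ref{lem:circle} only requires $\Theta\le he^{Cm}$. Thus \eqref{eq:lower} remains true for every integer $m\ge\max\{\nu,\sqrt\mu,\log k\}$. In particular Corollary~\ref{cor:main} is unchanged if controllers of order $\nu$ may use the first $\lfloor e^\nu\rfloor$ multiples of the delay.

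\section{Conclusion}\label{sec:conclusion}

For an unstable reaction-diffusion PDE with a delayed measurement at the unactuated end, the least order of a controller \eqref{eq:class} is asymptotic to $\mu h/\log(\mu h^2)$. The observer-predictor structure of \citet{lp} is asymptotically optimal in this class once its coefficients are chosen by \eqref{eq:design}. With modal truncation and admissible gains, the same structure needs exponentially many modes.

These results concern the order alone. We give no bound on the overshoot $M_0$ in \eqref{eq:H1}, nor on the sensitivity of the design to errors in the model. The lower bounds do not cover time-varying or nonlinear controllers, or internal delays that are not multiples of $h$.

\appendix

\section{Technical lemmas}

We use the following theorem of \citet{levin}; see \citet[Sec.~7.8]{boas}, where the half-plane is rotated. \emph{Let $F$ be entire of exponential type, with no zero in $\C_+$, and suppose that
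\[
\limsup_{x\to+\infty}x^{-1}\log|F(-x)|\le\limsup_{x\to+\infty}x^{-1}\log|F(x)| .
\]
Then $|F(-\bar s)|\le|F(s)|$ for all $s\in\C_+$.}

The first two lemmas share the following setting, in which $h,\Theta>0$.
\begin{itemize}
\item $P$ is entire of exponential type, and $\limsup_{x\to+\infty}x^{-1}\log|P(-x)|\le2\Theta$.
\item $\Omega\not\equiv0$ is entire of order less than one.
\item $f=P/\Omega=1+O(e^{-h\re s})$ as $\re s\to+\infty$, uniformly in $\im s$.
\item The product $P\Omega$ has finitely many zeros $p_1,\dots,p_J$ in $\C_+$.
\end{itemize}
We put
\[
B(s)=\prod_{j=1}^J\frac{s-p_j}{s+\bar p_j},\qquad \psi(s)=\sum_{\Omega(r)=0,\ \re r\le0}\frac1{s-r}.
\]
The bounds below do not depend on the constant in $O(e^{-h\re s})$. This is why no assumption on the size of the gains is needed.

\begin{lemma}\label{lem:schwarz}
Let $s_*$ have real part $\sigma_*\ge1/h$ and satisfy $8eh\sigma_*e^{-h\sigma_*}\le|B(s_*)|$. Then, for $\sigma=\re s\ge1/h$,
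\begin{equation}\label{eq:schwarz}
\Big|\frac{f'(s)}{f(s)}B(s)\Big|\le4e\Big(\Theta+|\psi(s_*)|+\frac J{\sigma_*|B(s_*)|}\Big)\frac{h|s+\bar s_*|^2}{\sigma_*}\,e^{-h\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
By Hadamard's theorem, $\Omega'/\Omega$ is the sum of $1/(s-r)$ over all zeros $r$ of $\Omega$. In particular $|\Omega(x)|$ is nondecreasing for large real $x$. Let $P_0$ be $P$ divided by the monic polynomial formed with its zeros in $\C_+$. Since $f(x)\to1$, we have $\limsup x^{-1}\log|P_0(x)|\ge0$. For each $\sigma>0$, Levin's theorem thus applies to $e^{\Theta s}P_0(s+\sigma)$. Letting $\re s\to0$ in its conclusion shows that $\psi_1=\Theta+P_0'/P_0$ has nonnegative real part in $\C_+$. The same is true of $\psi_2=\Theta+\psi$, and
\begin{equation}\label{eq:g}
g:=f'/f=\psi_1-\psi_2+\sum_{j=1}^J\frac{\pm1}{s-p_j}.
\end{equation}

With $\varrho=|s-s_*|/|s+\bar s_*|$, the Schwarz--Pick lemma gives
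\[
|\psi_i(s)|\le\frac{1+\varrho}{1-\varrho}|\psi_i(s_*)|\le\frac{|s+\bar s_*|^2}{\sigma\sigma_*}|\psi_i(s_*)| .
\]
Also $|B(s)/(s-p_j)|\le1/\sigma$. Let $S=|\psi_1(s_*)|+|\psi_2(s_*)|+J/\sigma_*$. The function $V=gB/(s+\bar s_*)^2$ is then holomorphic in $\C_+$ and bounded by $hS/\sigma_*$ on $\sigma\ge1/h$. By Cauchy's estimate, $g=O(e^{-h\sigma})$ as $\sigma\to\infty$, so $Ve^{hs}$ is bounded on $\sigma\ge1/h$. The maximum principle for bounded functions in a half-plane yields
\begin{equation}\label{eq:V}
|g(s)B(s)|\le eS\,\frac{h|s+\bar s_*|^2}{\sigma_*}e^{-h\sigma}.
\end{equation}

It remains to bound $S$. At $s=s_*$, inequality \eqref{eq:V} and the hypothesis give $|g(s_*)|\le S/2$. By \eqref{eq:g},
\[
|\psi_1(s_*)|\le|\psi_2(s_*)|+\frac J{\sigma_*|B(s_*)|}+\frac S2 .
\]
Hence $S\le4|\psi_2(s_*)|+4J/(\sigma_*|B(s_*)|)$, and \eqref{eq:schwarz} follows from \eqref{eq:V}.
\end{proof}

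\begin{lemma}\label{lem:circle}
For every $C_0\ge1$ there is $C_1\ge1$, depending only on $C_0$, with the following property. Let $m\ge1$, $J\le C_0m$ and $\sigma_0\ge C_1m/h$. Assume that $\Theta+|\psi|\le he^{C_0m}$ on the line $\re s=\sigma_0$. Then every point $s_0$ of this line is the center of a circle, of radius $\rho\in[\sigma_0/4,\sigma_0/2]$, on which $1/2\le|f|\le2$.
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $C_0$. We avoid the zeros by an averaging argument in the manner of Cartan's lemma. Let $t_1,\dots,t_J$ be real and let $I$ be an interval of length $d=\sigma_0/4$. The mean of $\log(1+d/|t-t_j|)$ over $t\in I$ is at most $2\int_0^{1/2}\log(1+1/v)\dd v<2$. So some $t\in I$ satisfies $\prod_j(1+d/|t-t_j|)\le e^{2J}$.

We use this twice. With $t_j=|p_j-s_0|$, it selects $\rho\in[d,2d]$. With $t_j=\im p_j$, it selects $\omega\in[\im s_0,\im s_0+d]$. Let $s_*=\sigma_0+i\omega$, and let $\Gamma$ be the union of the circle $|s-s_0|=\rho$ and the ray $s_*+[0,\infty)$. The ray meets the circle. On $\Gamma$ we have $\sigma=\re s\ge\sigma_0/2$, $|s+\bar s_*|\le5\sigma$ and
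\[
\frac1{|B(s)|}\le\prod_{j=1}^J\Big(1+\frac{2\sigma}{|s-p_j|}\Big)\le\Big(\frac{8e^2\sigma}{\sigma_0}\Big)^J .
\]
For large $C_1$, Lemma~\ref{lem:schwarz} therefore applies at $s_*$. It gives, on $\Gamma$,
\[
|f'/f|\le e^{Cm}h^2\sigma_0(\sigma/\sigma_0)^{J+2}e^{-h\sigma}\le he^{-h\sigma/2}.
\]
The last step uses $(\sigma/\sigma_0)^{J+2}\le e^{(J+2)\sigma/\sigma_0}\le e^{h\sigma/4}$ and $e^{Cm}h\sigma_0\le e^{h\sigma_0/8}\le e^{h\sigma/4}$, both valid for large $C_1$. Thus
\[
\int_\Gamma|f'/f|\,|\mathrm ds|\le2e^{-h\sigma_0/2}+\pi h\sigma_0e^{-h\sigma_0/4}\le\log2 .
\]
Since $f\to1$ along the ray, the claim follows.
\end{proof}

The last lemma concerns the remainder $R_N$ in \eqref{eq:loopmodal}, which depends only on the plant and on $N$.

\begin{lemma}\label{lem:tail}
For large $N$, $|R_N'(s)|\le CN^{\kappa-4}$ on $\re s\ge-cN^2$. For every $N\ge1$, there is a circle centered at $\mu_1$, of radius in $[\mu_1/4,\mu_1/2]$, on which $|R_N|\ge cN^{\kappa-4}$.
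\end{lemma}

\begin{proof}
Each $R_N$ is meromorphic and not identically zero, so it suffices to treat large $N$. By \eqref{eq:asym}, we can choose $k_N>0$ with $\ell k_N-\vartheta\in\pi\mathbb Z$ and $\mu_{N+1}<-k_N^2<\mu_N$. Then $cN\le k_N\le CN$. The residue theorem in the half-plane to the right of $-k_N^2$ gives
\[
R_N'(s)=G'(s)+\sum_{n\le N}\frac{\gamma_n\beta_n}{(s-\mu_n)^2}=-\frac1{2\pi}\int_\R\frac{G(-k_N^2+i\omega)}{(s+k_N^2-i\omega)^2}\dd\omega,\qquad\re s>-k_N^2 .
\]
Parametrize the line by $-k_N^2+i\omega=-k^2$ with $k=\sqrt{k_N^2+t^2}+it$, $t\in\R$. Then $k_N\le|k|\le k_N(1+2|t|)$ and $|\mathrm d\omega/\mathrm dt|\le4|k|$. Moreover $|\cos(\ell k-\vartheta)|\ge ce^{\ell|t|}$. This is clear for $|t|\ge1$, and for $|t|\le1$ it follows from $|\re k-k_N|\le1/k_N$. By \eqref{eq:asym}, $|G(-k^2)|\le C|k|^{\kappa-1}e^{-\ell|t|}$.

For $\re s\ge-k_N^2/2$, the integrand in the variable $t$ is thus bounded by $Ck_N^{\kappa-4}(1+|t|)^2e^{-\ell|t|}$. This proves the first claim. After multiplication by $k_N^{4-\kappa}$ and by the sign $\cos(\ell k_N-\vartheta)$, the integrand tends to $2/(\Delta_*\cosh\ell t)$, uniformly for $s$ in compact sets. By dominated convergence,
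\[
R_N'(s)=\pm(\Delta_*\ell)^{-1}k_N^{\kappa-4}(1+o(1))
\]
uniformly on $|s-\mu_1|\le\mu_1/2$. On this disc we therefore have
\[
R_N(s)=\pm(\Delta_*\ell)^{-1}k_N^{\kappa-4}\big(s-\mu_1+t_N+o(1)\big)
\]
for some number $t_N$. One of the radii $\mu_1/4$ and $\mu_1/2$ differs from $|t_N|$ by at least $\mu_1/8$. The circle of that radius has the required property.
\end{proof}

\end{document}
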